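\documentclass[10pt,aps,prl,twocolumn,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\prlsection}[1]{{\em #1.---}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Ek}{\mathbb{E}_\lambda}
\newcommand{\negl}{\operatorname{negl}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Fixed-Vector Proof of Unambiguous Quantum List Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum list code narrows an error down to $L$ candidates, and a secret key lets the receiver find the right one by testing them in turn. Arvind, Bansal, Koh, Haug and Bharti showed that this works when the keyed unitary is both an exact $2$-design and an approximate $4$-design. Their proof evaluates fourth Haar moments and follows the state from test to test. We give a short, self-contained proof for the same decoder. Written as unitaries, the wrong tests all fix one vector close to the input, and a symmetry argument bounds the distance. For any exact $2$-design, $m$ tag qubits, and a message and error chosen independently of the key, the average infidelity is at most $4(L-1)2^{-m}$. This implies their decoding theorem, removes its $4$-design hypothesis, and improves its error from order $L2^{-m/2}$ to $L2^{-m}$. The bound extends to key-independent channels whose Kraus operators are linear combinations of the allowed errors.
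\end{abstract}

\maketitle

An adversary who corrupts more qubits than half the code distance can leave the receiver with several explanations of the same syndrome. A classical receiver could check each explanation against an authentication tag. A quantum receiver has one copy of the state, and every check may disturb it.

Decoding to a short list goes back to Elias~\cite{elias} and Wozencraft~\cite{wozencraft}. Leung and Smith~\cite{LS} resolved quantum lists with a secret key, and Bergamaschi, Golowich and Gunn~\cite{BGG} did so with purity testing codes~\cite{BCGST}. These schemes use stabilizer checks, which do not disturb a Pauli-corrupted codeword. Bergamaschi~\cite{PMD} gave a decoder that tries each candidate and undoes the failed attempts. Its analysis needs a single code that detects every Pauli error, which a $2$-design need not supply.

Arvind \emph{et al.}~\cite{ABKHB} run such a decoder with a pseudorandom unitary. Their main theorem on decoding (Theorem~2 there) states that, for most keys, the decoder finds the true error and returns the message almost intact. The proof computes a second Haar moment, computes a fourth by Weingarten calculus, and transfers the latter to an approximate $4$-design. It then bounds the fidelity by induction over the list, and the success probability by a further trace-distance argument.

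Here we replace these steps by two propositions, each proved in a few lines. The first bounds the chance of a false positive without evaluating an integral. The second is a form of Gao's quantum union bound~\cite{Gao}, which sharpened a bound of Sen~\cite{Sen} and has simpler proofs in Refs.~\cite{KMW,OV}. Those proofs estimate the effect of each measurement and add up the estimates. We instead write down a vector on which no test has any effect. The idea of adding a small vector to make a unitary act exactly comes from the catalysts of Belovs, Jeffery and Yolcu~\cite{BY,BJY}. To our knowledge, it has not been used to prove the union bound before. As in the proof of Theorem~2 of Ref.~\cite{ABKHB}, the message and the error are chosen independently of the key. Of the keyed unitary we require only that it be an exact $2$-design.

\prlsection{Quantum list codes}
A \emph{Pauli string} is a tensor product of the matrices $I,X,Y,Z$. It is Hermitian and unitary.

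\begin{definition}[Quantum list codes~\cite{LS,BGG}]
Let $\mathcal E$ be a set of Pauli errors. A stabilizer code is $L$-QLD for $\mathcal E$ if, up to stabilizers and phases, at most $L$ errors in $\mathcal E$ share any one syndrome.
\end{definition}

A stabilizer code encodes $\ket\psi$ as $C(\ket\psi\ket{0\cdots0})$, where $C$ is a Clifford unitary. For a Pauli error $E$, the operator $C^\dagger EC$ is again a Pauli operator. So, up to a phase independent of $\psi$,
\begin{equation}\label{eq:logical}
C^\dagger EC\,\ket\psi\ket{0\cdots0}=(T\ket\psi)\ket s ,
\end{equation}
where $T$ is a Pauli string and $s$ is the syndrome. Multiplying $E$ by a stabilizer changes neither $T$ nor $s$. Thus the errors in $\mathcal E$ with syndrome $s$ yield $\ell\le L$ distinct strings $E^s_1,\dots,E^s_\ell$ on the logical qubits. We call these the \emph{list} of $s$, and omit the superscript when $s$ is fixed.

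\prlsection{Unitary designs}
A keyed family $\{U_\lambda\}$ is an \emph{exact $2$-design} if the average of $U_\lambda^{\otimes2}\otimes\overline{U}_\lambda^{\otimes2}$ over keys equals its Haar average. We write $U=U_\lambda$ and use only one consequence, inherited from the Haar measure. If an expression is quadratic in $U$ and quadratic in $U^\dagger$, its average is unchanged by the substitution $U\to RU$, for any fixed unitary $R$.

\prlsection{Protocol}
The protocol is that of Ref.~\cite{ABKHB}. Let $Q_L$ be an $[\![n',n+m]\!]$ stabilizer code that is $L$-QLD for $\mathcal E$. For an $n$-qubit message $\ket\phi$, put
\[
x=\ket\phi\ket0^{\otimes m},\qquad \Pi=I_n\otimes(|0\rangle\langle0|)^{\otimes m}.
\]
The sender encodes $Ux$ in $Q_L$. The receiver knows the key and proceeds as follows.

\medskip
\noindent\fbox{\begin{minipage}{0.95\columnwidth}
\textbf{Algorithm 1: Unambiguous list decoding}
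\begin{enumerate}
\item Apply $C^\dagger$, measure the syndrome, and form its list $E_1,\dots,E_\ell$.
\item For $b=1,\dots,\ell$, apply $U^\dagger E_b$ and measure $\{\Pi,I-\Pi\}$. On outcome $\Pi$, halt and return the state. Otherwise apply $E_bU$ and continue.
\item If every candidate is rejected, abort.
\end{enumerate}
\end{minipage}}
\medskip

In round $b$, acceptance applies the operator $\Pi U^\dagger E_b$. Rejection applies $I-P_b$, where
\begin{equation}\label{eq:P}
P_b=E_bU\,\Pi\,U^\dagger E_b
\end{equation}
is an orthogonal projector.

\prlsection{Correctness of the protocol}
We first show that a wrong candidate rarely passes when it is tested on the undisturbed state. This is the standard fact behind Clifford authentication~\cite{ABE}, and the counting argument used there adapts to any exact $2$-design.

\begin{proposition}[One wrong candidate]\label{prop:one}
If $\{U_\lambda\}$ is an exact $2$-design and $T\ne I$ is a Pauli string, then
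\begin{equation}
f(T):=\Ek\|\Pi U^\dagger TUx\|^2\le2^{-m}.
\end{equation}
\end{proposition}

\begin{proof}
Any two non-identity strings $T,T'$ have the same eigenvalues and multiplicities, so $T'=R^\dagger TR$ for some unitary $R$. Substituting $U\to RU$ gives $f(T)=f(T')$. A uniformly random string makes any state maximally mixed, so the mean of $f$ over all strings is $\Tr\Pi/2^{n+m}=2^{-m}$. Since $f(I)=1$ is at least this mean, the common value on the other strings is at most the mean.
\end{proof}

Next we treat the whole sequence of tests. The inequality below also follows from Theorems~1.1 and~1.3 of Ref.~\cite{OV}, but we prove it directly.

\begin{proposition}[All wrong candidates]\label{prop:all}
Let $P_1,\dots,P_r$ be orthogonal projectors on a Hilbert space $\mathcal H$, let $v$ be a unit vector, and let $w=(I-P_r)\cdots(I-P_1)v$. Then
\begin{equation}
1-|\langle v|w\rangle|^2\le4\sum_{b=1}^r\|P_bv\|^2 .
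\end{equation}
\end{proposition}

\begin{proof}
On tuples $(u_0,\dots,u_r)\in\mathcal H^{\oplus(r+1)}$, let $S_b$ be the unitary that swaps the components $P_bu_0$ and $P_bu_b$ and leaves everything else alone. Put $S=S_r\cdots S_1$ and
\[
\hat v=(v,0,\dots,0),\qquad c=(0,P_1v,\dots,P_rv).
\]
When slot $b$ is empty, $S_b$ multiplies slot $0$ by $I-P_b$. Hence slot $0$ of $S\hat v$ is $w$. On the other hand, every $S_b$ fixes $\hat v+c$, because both components that it swaps equal $P_bv$. So $\hat v-S\hat v=Sc-c$, and
\[
2-2\operatorname{Re}\langle v|w\rangle=\|\hat v-S\hat v\|^2=\|Sc-c\|^2\le4\|c\|^2 .
\]
Finally, $1-|a|^2\le2-2\operatorname{Re}a$ for every complex $a$.
\end{proof}

The two propositions give the theorem, because the squared overlap is the success probability times the output fidelity.

\begin{theorem}[Unambiguous quantum list decoding]\label{thm:main}
Let $Q_L$ be an $[\![n',n+m]\!]$ stabilizer code that is $L$-QLD for $\mathcal E$, and let $\{U_\lambda\}$ be an exact $2$-design. Fix a message $\ket\phi$ and an error in $\mathcal E$, independently of the key. Let $p_\lambda$ be the probability that Algorithm~1 halts at the true error. Let $\mathcal F_\lambda=\langle x|\rho|x\rangle$ be the fidelity of the state $\rho$ that it then returns, with $\mathcal F_\lambda=0$ if $p_\lambda=0$. Then
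\begin{equation}\label{eq:main}
\Ek[1-p_\lambda\mathcal F_\lambda]\le4(L-1)2^{-m}.
\end{equation}
Consequently, for every $\delta>0$, with probability at least $1-2^{-m}/\delta$ over keys,
\begin{equation}\label{eq:tail}
p_\lambda\ge1-4L\delta\quad\text{and}\quad\mathcal F_\lambda\ge1-4L\delta .
\end{equation}
\end{theorem}

\begin{proof}
By Eq.~(\ref{eq:logical}), step~1 leaves $v=E_jUx$, where the index $j\le L$ of the true error does not depend on the key. The branch that halts in round $j$ returns the unnormalized vector $\Pi U^\dagger E_jw$, with $w=(I-P_{j-1})\cdots(I-P_1)v$. Its overlap with $x$ is $\langle v|w\rangle$, so $p_\lambda\mathcal F_\lambda=|\langle v|w\rangle|^2$. Proposition~\ref{prop:all} gives
\[
1-p_\lambda\mathcal F_\lambda\le4\sum_{b<j}\|\Pi U^\dagger E_bE_jUx\|^2 .
\]
Each $E_bE_j$ is a non-identity string up to a phase, so Proposition~\ref{prop:one} gives Eq.~(\ref{eq:main}). By Markov's inequality, $p_\lambda\mathcal F_\lambda\ge1-4L\delta$ except with probability at most $2^{-m}/\delta$. Both factors lie in $[0,1]$, which gives Eq.~(\ref{eq:tail}).
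\end{proof}

Theorem~2 of Ref.~\cite{ABKHB} follows by taking $\delta=\Theta(2^{-m+\polylog n})$. We may assume $\delta\le1$, and then
\[
p_\lambda,\ \mathcal F_\lambda\ \ge\ 1-4L\sqrt\delta\ =\ 1-O(L2^{-m/2+\polylog n}).
\]
This is the fidelity claimed there. Our failure probability $2^{-m}/\delta$ over keys is within the claimed $O((\epsilon+2^{-m})/\delta)$, where $\epsilon$ is the $4$-design error. For $m=\omega(\log n)$ and $L=\poly(n)$, all three errors are $\negl(n)$ whenever $\delta$ and $2^{-m}/\delta$ are. One such choice is $\delta=2^{-m+g}$ with $g=\min\{m/2,\log^2n\}$.

The theorem also holds for an error drawn from any key-independent distribution on $\mathcal E$, since $p_\lambda\mathcal F_\lambda$ is linear in that distribution. This covers the uniform mixture over a list considered in Ref.~\cite{ABKHB}.

\prlsection{Approximate quantum error correction from list-decodable codes}
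A general attack leaves a superposition of list errors, entangled with the adversary. The same swaps handle this case with the same bound.

\begin{corollary}[Coherent errors]\label{cor:channel}
Let $Q_L$ and $\{U_\lambda\}$ be as in Theorem~\ref{thm:main}. Independently of the key, fix a pure state $\ket\phi$ of the message and a reference system, and a channel on the $n'$ code qubits with Kraus operators in the span of $\mathcal E$. Let $\sigma_\lambda$ be the state of message and reference after encoding, this channel and Algorithm~1, with an abort recorded as an orthogonal flag. Then
\begin{equation}\label{eq:channel}
\Ek\big[1-\langle\phi|\sigma_\lambda|\phi\rangle\big]\le4(L-1)2^{-m}.
\end{equation}
\end{corollary}

The proof uses a different vector $c$ and is given in the End Matter. Theorem~\ref{thm:main} does not depend on it.

\prlsection{Discussion}
Two observations shorten the analysis. First, one overlap controls both the success probability and the fidelity, and only second moments are needed to bound it. Even the usual hybrid estimate $\|v-w\|\le\sum_b\|P_bv\|$ would then recover the rate $L\sqrt\delta$ of Ref.~\cite{ABKHB}. Second, the fixed vector gives the better rate $L\delta$ with no estimate of any intermediate state. The shortest earlier proof of Gao's bound that we know~\cite{OV} establishes a one-step fidelity inequality, sums it, applies Cauchy--Schwarz and solves for the failure probability. The identity $\hat v-S\hat v=Sc-c$ replaces these steps and gives the same constant.

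Ref.~\cite{ABKHB} also states Knill--Laflamme conditions for list codes, which play no part in its decoding theorem. It further argues from pseudorandomness that the key can be reused against an efficient adversary who holds earlier codewords. We do not treat either claim. In the second setting the attack may be correlated with the key, and it would be interesting to know how large the vector $c$ can then be.

\onecolumngrid
\section*{End Matter}
\twocolumngrid

\prlsection{Proof of Corollary~\ref{cor:channel}}
The vector $x=\ket\phi\ket0^{\otimes m}$ now includes the reference. The proof of Proposition~\ref{prop:one} still applies, since it involves only the reduced state of the $n+m$ qubits.

Purify the channel and expand its Kraus operators in $\mathcal E$. By Eq.~(\ref{eq:logical}), the encoder, the channel and $C^\dagger$ together form an isometry
\[
W=\sum_{s,a}E^s_a\otimes\ket s\otimes e_{s,a},
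\]
where the environment vectors $e_{s,a}$ do not depend on the key. Distinct Pauli strings are orthogonal in the trace inner product, so the trace of $W^\dagger W=I$ gives
\begin{equation}\label{eq:norm}
\sum_{s,a}\|e_{s,a}\|^2=1 .
\end{equation}

Fix a syndrome $s$, and put
\[
z_a=E_aUx\otimes e_{s,a},\qquad y_b=\sum_{a>b}z_a .
\]
Then $y_0$ is the unnormalized input to step~2, $y_\ell=0$, and $P_bz_b=z_b$. Define $S=S_\ell\cdots S_1$ as in Proposition~\ref{prop:all}, and set
\begin{gather*}
\hat y=(y_0,0,\dots,0),\qquad \hat z=(0,z_1,\dots,z_\ell),\\
c=(0,P_1y_1,\dots,P_\ell y_\ell).
\end{gather*}
Apply the swaps in order to $\hat y+c$. The swap $S_b$ finds $y_{b-1}=z_b+y_b$ in slot $0$ and $P_by_b$ in slot $b$. It leaves $y_b$ in slot $0$ and $z_b+P_by_b$ in slot $b$. Hence $S(\hat y+c)=\hat z+c$, and
\begin{equation}\label{eq:catalyst}
\|S\hat y-\hat z\|^2=\|c-Sc\|^2\le4\sum_{b=1}^{\ell}\|P_by_b\|^2 .
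\end{equation}

The slots of $S\hat y$ are the branches of Algorithm~1. Slot $0$ is the abort, and applying $U^\dagger E_b$ to slot $b$ gives the vector returned in round $b$. So syndrome $s$ contributes to $1-\langle\phi|\sigma_\lambda|\phi\rangle$ the squared distance from $S\hat y$ to the subspace of tuples
\[
(0,\ E_1Ux\otimes g_1,\ \dots,\ E_\ell Ux\otimes g_\ell),
\]
where the $g_b$ are arbitrary environment vectors. This subspace contains $\hat z$, so Eq.~(\ref{eq:catalyst}) bounds the contribution.

It remains to average
\[
\|P_by_b\|^2=\Big\|\sum_{a>b}\Pi U^\dagger E_bE_aUx\otimes e_{s,a}\Big\|^2 .
\]
For $a\ne a'$, choose a Pauli string $R$ that anticommutes with $E_aE_{a'}$. It anticommutes with exactly one of $E_bE_a$ and $E_bE_{a'}$. The substitution $U\to RU$ therefore negates the cross term indexed by $(a,a')$, so that term averages to zero. Proposition~\ref{prop:one} bounds the diagonal terms, giving
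\[
\Ek\|P_by_b\|^2\le2^{-m}\sum_{a>b}\|e_{s,a}\|^2 .
\]
Each $a$ exceeds at most $L-1$ indices $b\ge1$. Summing over $b$ and $s$ and using Eq.~(\ref{eq:norm}) proves Eq.~(\ref{eq:channel}). \hfill$\square$

\end{document}
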